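# Less PAIN, Same Gain: Short Proofs of the Expressive Power of Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

PATH-WL is the color refinement algorithm in which a node collects the colors along all paths of bounded length that leave it. Graziani et al. proved that it is strictly more expressive than the Weisfeiler-Leman test (1-WL). We give a self-contained proof in two short paragraphs, with no case analysis and no enumeration of paths. The comparison with 1-WL holds at every iteration, for arbitrary node features and every path length. Strictness holds after one iteration for every path length of at least three, and we show that this threshold cannot be lowered. We also reprove the accompanying theorem that paths are inexpressible in two-variable counting logic, replacing the Ehrenfeucht-Fraïssé game by the symmetry of a single cycle.

## 1 Introduction

We revisit the proof that aggregating over *paths* makes graph neural networks (GNNs) more expressive. Message-passing GNNs are bounded in distinguishing power by 1-WL [6, 9], and 1-WL detects very few patterns as subgraphs: even the path on four nodes escapes it [1]. Several architectures therefore process paths explicitly [3, 4, 5, 7]. Michel et al. [5, Theorem 3.5] compare recursively annotated sets of paths with 1-WL. Graziani et al. [3] introduce the network PAIN and its combinatorial counterpart PATH-WL, which is extended with distance information in [4].

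The main theorem of [3], Theorem 4.4 there, states that PATH-WL is strictly more expressive than 1-WL. Its proof goes through the ways in which two inputs of the 1-WL update can differ, and then obtains strictness from a computed coloring of an example. It uses one symbol for the colors of both algorithms, so the induction relating the two colorings is left to the reader. The theorem is motivated by a second result [3, Theorem 3.1], the inexpressibility of paths in the counting logic $\mathcal C_2$, which is argued through a pebble game and a reduction to connectivity.

**Main contributions.** We prove both theorems from the definitions, without invoking any earlier result. For the logical theorem, one observation about a cycle replaces both the game and the reduction (Section 3). For the main theorem, we decode the 1-WL color from the PATH-WL color. This one step carries out the induction, needs no cases, and covers nodes and graphs together. Strictness then reduces to the fact that a path on four nodes does not fit in a triangle (Section 4). We further show that the range of path lengths in our statement is the largest possible. Sections 3 and 4 are independent.

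The argument in Section 3 differs in method from that of [3]. The gain in Section 4 is more modest, since the original proof is already short and we keep its two-part plan. The use of paths of length at most one comes from [3, Theorem A.9]. Our separating pair is the textbook failure case of 1-WL (see, e.g., [1]), and the fact that paths tell cycles apart appears in [3, Theorems 3.8 and 3.10]. Our step-by-step comparison is with [3]; we have not made one with the proofs in [4, 5].

## 2 Preliminaries

**Graph theory.** Graphs are finite, simple and undirected. Each node $v$ has a feature $\mathbf x_v$ and a set of neighbors $\mathcal N(v)$. Features are **uniform** if all nodes under consideration have the same one. A **walk** of length $k\ge 0$ is a sequence $(v_0,\dots,v_k)$ in which consecutive nodes are adjacent. It is a **path** if its nodes are distinct. The **cycle** $\gamma_n$ has the residues modulo $n$ as nodes, with $j$ adjacent to $j\pm1$. Double braces denote multisets.

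**Weisfeiler-Leman test.** Throughout, $\mathtt{HASH}$ is an injective function, and the same function is used on all graphs.

**Definition 2.1** (1-WL). *The 1-WL colors are $\mathbf w_v^{(0)}=\mathbf x_v$ and*

$$\mathbf w_v^{(i+1)}=\mathtt{HASH}\Big(\mathbf w_v^{(i)},\ \{\!\{\mathbf w_u^{(i)}\mid u\in\mathcal N(v)\}\!\}\Big).$$

A coloring algorithm **distinguishes** two nodes at iteration $i$ if their colors at that iteration differ. The nodes may lie in different graphs. It distinguishes two graphs at iteration $i$ if their multisets of node colors differ. When no iteration is named, we mean that this happens at some iteration. An algorithm is **strictly more expressive** than another if it distinguishes every pair that the other does, and at least one further pair.

**Counting logic.** Formulas of $\mathcal C_2$ use only the variables $x$ and $y$. They are built from equality, the adjacency relation $E$ and unary predicates for the features, by means of Boolean connectives and the quantifiers $\exists$, $\forall$ and $\exists^{\ge n}$.

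## 3 Why two variables cannot express paths

Once a quantifier binds one of the two variables, at most one remains free. On a cycle all nodes look alike, so a formula with one free variable cannot separate them. The first observation is standard for two-variable logics (see, e.g., [2]). The second is the symmetry obstruction familiar from link prediction [8, 10]. Together they prove the theorem.

**Theorem 3.1** ([3, Theorem 3.1]). *Let $l\ge2$. No formula $\varphi(x,y)$ of $\mathcal C_2$ expresses that a path of length $l$ joins $x$ to $y$.*

*Proof.* Every formula is a Boolean combination of atoms and of formulas that begin with a quantifier. Hence $\varphi$ is equivalent to a Boolean combination of $x=y$, $E(x,y)$ and formulas with at most one free variable.

Evaluate these constituents on $\gamma_{2l+2}$ with uniform features, at the pairs $(0,l)$ and $(0,l+1)$. The two atoms are false at both pairs. Every other constituent has a constant truth value, because rotations are automorphisms and carry any node to any other. Thus $\varphi$ agrees on the two pairs. But $(0,1,\dots,l)$ is a path of length $l$, while $0$ and $l+1$ are at distance $l+1$. $\square$

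The recursive formulas for paths in [3] allow repeated nodes, and the appendix there speaks of length *at most* $l$. The proof covers these readings unchanged, since each holds at distance $l$ and fails at distance $l+1$.

## 4 PATH-WL: A short proof of strict expressiveness

We first recall the algorithm.

**Definition 4.1** (PATH-WL [3, Definition 4.3]). *Fix a path length $l\ge1$. The PATH-WL colors are $\mathbf c_v^{(0)}=\mathbf x_v$ and $\mathbf c_v^{(i+1)}=\mathtt{HASH}(\mathcal P_v^{(i)})$, where*

$$\mathcal P_v^{(i)}=\{\!\{(\mathbf c_{v_0}^{(i)},\dots,\mathbf c_{v_k}^{(i)})\mid (v_0,\dots,v_k)\text{ is a path},\ v_0=v,\ 0\le k\le l\}\!\}.$$

The following is Theorem 4.4 of [3], in the detailed form of Theorem A.9 there, with the path length needed for strictness made explicit.

**Theorem 4.2.**

*(i) For all $l\ge1$ and $i\ge0$, any two nodes or graphs that 1-WL distinguishes at iteration $i$ are distinguished by PATH-WL at iteration $i$.*

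*(ii) For all $l\ge3$, there are two graphs, and also two nodes, that PATH-WL distinguishes at iteration $1$ and that 1-WL never distinguishes.*

*In particular, PATH-WL is strictly more expressive than 1-WL for every $l\ge3$.*

*Proof.* (i) We construct maps $f_i$, independent of the graph, such that $\mathbf w_v^{(i)}=f_i(\mathbf c_v^{(i)})$ for every node $v$. Equal PATH-WL colors, or equal multisets of them, then give equal 1-WL colors or multisets, as required. Let $f_0$ be the identity, and suppose that $f_i$ is given. As $\mathtt{HASH}$ is injective, $\mathbf c_v^{(i+1)}$ determines $\mathcal P_v^{(i)}$. The only one-term sequence in this multiset is $(\mathbf c_v^{(i)})$, and the last entries of its two-term sequences form $\{\!\{\mathbf c_u^{(i)}\mid u\in\mathcal N(v)\}\!\}$. Applying $f_i$ to these colors and hashing as in Definition 2.1 yields $\mathbf w_v^{(i+1)}$. This defines $f_{i+1}$.

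(ii) Compare a hexagon with two disjoint triangles, under uniform features. Both graphs have six nodes, all of degree two. If the twelve nodes share a 1-WL color at one iteration, they therefore share one at the next, so 1-WL distinguishes neither the nodes nor the graphs. A path of length three starts at every node of the hexagon and at no node of a triangle. Hence $\mathcal P_v^{(0)}$ contains a four-term sequence exactly when $v$ lies in the hexagon, and the two graphs have no PATH-WL color in common at iteration $1$. $\square$

This completes the proof of the main theorem. The next statement shows that nothing is lost by assuming $l\ge3$ in (ii).

**Proposition 4.3.** *For $l\in\{1,2\}$, PATH-WL and 1-WL distinguish the same pairs of nodes and the same pairs of graphs.*

*Proof sketch.* A walk of length two fails to be a path only by returning to its start. Two iterations of 1-WL can list the colored walks and discard the returning ones. The complete argument is in Appendix A.1. $\square$

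**Remark 4.4** (Connected graphs). Part (ii) also has a connected witness. With uniform features, $K_{3,3}$ and the triangular prism are 3-regular on six nodes, so 1-WL fails as above. From each node there are $3\cdot2\cdot2=12$ walks of length three that never immediately reverse a step. Such a walk is a path unless it closes a triangle. All twelve are paths in $K_{3,3}$, which is bipartite. Fewer are paths in the prism, where every node lies on a triangle.

## 5 Conclusion and Future Work

The strict expressiveness of PATH-WL rests on two facts. Paths of length at most one reproduce the 1-WL update, and a path of length three fits in a hexagon but not in a triangle. The inexpressibility of paths in $\mathcal C_2$ follows from the rotations of one cycle. The two results have different thresholds: paths of length two between given nodes are already undefinable in $\mathcal C_2$, yet aggregating over them distinguishes no new pair of graphs. A natural next step is to look for equally short arguments for the distance-based variants in [4].

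## References

[1] V. Arvind, F. Fuhlbrück, J. Köbler, and O. Verbitsky. On Weisfeiler-Leman invariance: Subgraph counts and related graph properties. *Journal of Computer and System Sciences*, 113:42–59, 2020.

[2] K. Etessami, M. Y. Vardi, and T. Wilke. First-order logic with two variables and unary temporal logic. *Information and Computation*, 179(2):279–295, 2002.

[3] C. Graziani, T. Drucks, M. Bianchini, F. Scarselli, and T. Gärtner. No PAIN no Gain: More expressive GNNs with paths. Workshop paper, *NeurIPS*, 2023.

[4] C. Graziani, T. Drucks, F. Jogl, M. Bianchini, F. Scarselli, and T. Gärtner. The expressive power of path-based graph neural networks. In *International Conference on Machine Learning*, PMLR 235, pp. 16226–16249, 2024.

[5] G. Michel, G. Nikolentzos, J. F. Lutzeyer, and M. Vazirgiannis. Path neural networks: Expressive and accurate graph neural networks. In *International Conference on Machine Learning*, pp. 24737–24755, 2023.

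[6] C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI Conference on Artificial Intelligence*, pp. 4602–4609, 2019.

[7] R. Paolino, S. Maskey, P. Welke, and G. Kutyniok. Weisfeiler and Leman go loopy: A new hierarchy for graph representational learning. In *Advances in Neural Information Processing Systems*, 2024.

[8] B. Srinivasan and B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. In *International Conference on Learning Representations*, 2020.

[9] K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In *International Conference on Learning Representations*, 2019.

[10] M. Zhang, P. Li, Y. Xia, K. Wang, and L. Jin. Labeling trick: A theory of using graph neural networks for multi-node representation learning. In *Advances in Neural Information Processing Systems*, 2021.

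## A Appendix

### A.1 Proof of Proposition 4.3

One direction is Theorem 4.2(i). For the other, it suffices to construct maps $g_i$, independent of the graph, such that $\mathbf c_v^{(i)}=g_i(\mathbf w_v^{(2i)})$ for every node $v$. Let $g_0$ be the identity, suppose that $g_i$ is given, and put

$$M_u=\{\!\{\mathbf c_t^{(i)}\mid t\in\mathcal N(u)\}\!\}.$$

Inverting $\mathtt{HASH}$ and applying $g_i$ recovers the pair $(\mathbf c_u^{(i)},M_u)$ from $\mathbf w_u^{(2i+1)}$. Therefore $\mathbf w_v^{(2i+2)}$ determines both $\mathbf c_v^{(i)}$ and the multiset

$$\{\!\{(\mathbf c_u^{(i)},M_u)\mid u\in\mathcal N(v)\}\!\}.$$

These data give the colored paths of length zero and one from $v$ directly. The paths of length two from $v$ are the triples $(v,u,t)$ with $u\in\mathcal N(v)$ and $t\in\mathcal N(u)\setminus\{v\}$. So when $l=2$, each pair $(\mathbf c_u^{(i)},M_u)$ also contributes the sequences $(\mathbf c_v^{(i)},\mathbf c_u^{(i)},a)$, where $a$ runs through $M_u$ with one copy of $\mathbf c_v^{(i)}$ removed.

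Thus $\mathbf w_v^{(2i+2)}$ determines $\mathcal P_v^{(i)}$, and with it $\mathbf c_v^{(i+1)}$. This defines $g_{i+1}$. $\square$
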